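# A Short Convergence Rate Proof for Asynchronous Space Decomposition in Strongly Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Tai and Tseng on the linear convergence of an asynchronous space decomposition method for constrained minimization in a reflexive Banach space. As in their theorem, the objective is strongly convex, its derivative satisfies a blockwise Lipschitz condition, the decomposition is stable, and the delays and the times between updates are bounded. The proof measures each update by its first-order decrease rather than by its squared length, which allows the optimality gap to be estimated directly at the current iterate. It needs no coloring of the blocks, and only one explicit upper bound on the stepsize. Every stepsize admitted by the original theorem is covered, with a smaller convergence factor.

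## 1 Introduction

A parallel iteration in which processors do not wait for one another must work with outdated information. The study of such iterations goes back to Chazan and Miranker [4], and the model with bounded delays is developed at length in [1]. Tseng [10] obtained a linear rate in this model for gradient projection. Tai and Tseng [9] did so for relaxed block minimization applied to

$$\min_{v_i\in K_i,\ i=1,\dots,m} F\Big(\sum_{i=1}^m v_i\Big), \tag{1}$$

where the $K_i$ are closed convex subsets of a reflexive Banach space and $F$ is strongly convex on their sum. This formulation includes domain decomposition and multigrid methods (see [9], [12]). For those applications it is essential that the convergence factor in [9, Theorem 1] has no explicit dependence on $m$.

The proof in [9] measures progress by squared step lengths. Under constraints, these need not dominate the optimality gap. That proof therefore estimates the gap at an auxiliary point assembled from local minimizers. It returns to the iterates through a second auxiliary point and a stopped copy of the trajectory. Descent is obtained from a coloring of the blocks, and two coupled recurrences are then solved under an additional restriction on the stepsize.

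Later work has shortened or extended the analysis of related methods. Zhou et al. [14] simplified the argument of [10] for proximal gradient steps, and Yazdani and Hale [13] gave a simplified analysis for smooth functions under the Polyak–Łojasiewicz condition. Cheung and Cole [5] gave an amortized analysis of asynchronous proximal coordinate descent. Cannelli et al. [2] treated relaxed minimization of strongly convex local models, with a factor that depends on the number of blocks. These results are set in Euclidean space. General lemmas for delayed recurrences are given in [6], randomized asynchronous linear solvers are analyzed in [3], and a synchronous theory in Banach spaces is given in [7]. We know of no proof of the Tai–Tseng theorem in its full generality other than theirs.

Our proof keeps the plan of [9], a descent estimate followed by a gap estimate, but states both in terms of the first-order decrease of the updates. This quantity dominates the squared step length and also the first-order term caused by the constraints. Comparing the current iterate with the *next* update of each block then gives the gap estimate in one chain of inequalities. The two auxiliary points, the stopped trajectory, the coloring and the coupled induction all become unnecessary.

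Several ingredients are borrowed. The telescoping in (6) is from [9]. Adding a linearly weighted history of the steps to the objective is a known device; see Sun, Hannah and Yin [8, Eq. (2.6)]. The decrease predicted by a local model is used to measure progress by Tseng and Yun [11] and by Cheung and Cole [5]. The latter work, which also sums progress over two update periods, is the closest in spirit to ours. It uses separate lemmas to transfer progress from one gradient to another and to compare progress with the gap. Here the local optimality condition is used directly.

We describe the problem in §2 and the method in §3, and prove the theorem in §4. In §5 we check that it contains the original result. Numbered items of [9] refer to the 1998 report.

## 2 The Problem and Its Space Decomposition

Let $V$ be a real reflexive Banach space with norm $\|\cdot\|$ and duality pairing $\langle\cdot,\cdot\rangle$. Let $K_1,\dots,K_m\subset V$ be nonempty closed convex sets whose sum $K=\sum_i K_i$ is closed, and put $K_i^\ominus=K_i-K_i$. The indices $i,j$ always range over $1,\dots,m$. We exclude the case in which $K$ is a single point, since the iterates are then constant.

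Let $F:V\to\mathbb R$ be convex, lower semicontinuous and Gâteaux differentiable. We make three assumptions, which are (3), (5) and (6) of [9]. The first is that, for some $\sigma>0$,

$$\langle F'(u)-F'(v),u-v\rangle\ge\sigma\|u-v\|^2,\qquad \forall u,v\in K. \tag{2}$$

Integration along a segment gives

$$F(v)\ge F(u)+\langle F'(u),v-u\rangle+\frac\sigma2\|v-u\|^2,\qquad\forall u,v\in K, \tag{3}$$

and $F$ has a unique minimizer $\bar u$ over $K$.

The second is stability of the decomposition. There is $C_1>0$ such that, for any choice of $v_i\in K_i$, one can find $\bar u_i\in K_i$ with

$$\sum_i\bar u_i=\bar u,\qquad \Big(\sum_i\|v_i-\bar u_i\|^2\Big)^{1/2}\le C_1\Big\|\sum_i v_i-\bar u\Big\|. \tag{4}$$

The third is a blockwise Lipschitz condition. There is $C_2>0$ such that

$$\sum_{i,j}\langle F'(w_{ij}+u_{ij})-F'(w_{ij}),v_i\rangle\le C_2\Big(\sum_j\max_i\|u_{ij}\|^2\Big)^{1/2}\Big(\sum_i\|v_i\|^2\Big)^{1/2} \tag{5}$$

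for all $w_{ij}\in K$, $u_{ij}\in K_j^\ominus$ and $v_i\in K_i^\ominus$.

We use (5) in the following form. Suppose that $x=\sum_jx_j$ and $y^i=\sum_jy^i_j$, where $x_j,y^i_j\in K_j$ and $\|x_j-y^i_j\|\le\delta_j$ for all $i,j$. Then

$$\sum_i\langle F'(x)-F'(y^i),v_i\rangle\le C_2\Big(\sum_j\delta_j^2\Big)^{1/2}\Big(\sum_i\|v_i\|^2\Big)^{1/2},\qquad\forall v_i\in K_i^\ominus. \tag{6}$$

Indeed, with $w_{ij}=\sum_{k<j}x_k+\sum_{k\ge j}y^i_k$ and $u_{ij}=x_j-y^i_j$, the sum over $j$ in (5) telescopes.

**Remark 1:** We have $\sigma\le C_2$. To see this, pick two points $w$ and $w+h$ of $K$, with $h\ne0$, whose decompositions differ in a single block $l$. In (5), take all $w_{ij}=w$, take $u_{ll}=v_l=h$, and let the other $u_{ij}$ and $v_i$ vanish. Together with (2), this gives $\sigma\|h\|^2\le C_2\|h\|^2$.

## 3 The Asynchronous Space Decomposition Method

Block $i$ starts from $u_i(0)\in K_i$ and is updated at the times in a set $T^i\subset\{0,1,\dots\}$. At time $t\in T^i$ it reads the value that block $j$ had at a time $\tau^i_j(t)\in\{0,\dots,t\}$. For $t\notin T^i$ we set $\tau^i_j(t)=t$, which has no effect on the iterates. The current iterate and the version of it seen by block $i$ are

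$$u(t)=\sum_ju_j(t),\qquad z_i(t)=\sum_ju_j(\tau^i_j(t)). \tag{7}$$

For $t\in T^i$, let $w_i(t)$ be the unique minimizer of $F\big(\sum_{j\ne i}u_j(\tau^i_j(t))+v_i\big)$ over $v_i\in K_i$. The method of [9], with stepsize $\gamma$, is

$$u_i(t+1)=u_i(t)+\gamma s_i(t),\qquad s_i(t)=\begin{cases}w_i(t)-u_i(t),&t\in T^i,\\ 0,&t\notin T^i.\end{cases} \tag{8}$$

As in [9], we assume partial asynchronism: for some integer $B\ge1$ and all $i,j$ and $t\ge0$,

$$T^i\cap\{t,\dots,t+B-1\}\ne\emptyset,\qquad t-\tau^i_j(t)\le B-1,\qquad\tau^i_i(t)=t. \tag{9}$$

Our only condition on the stepsize is

$$0<\gamma<\frac{\sigma}{C_2B}. \tag{10}$$

By Remark 1 it implies $\gamma<1/B$. Hence $\gamma^2B\le1$, and $u_i(t)\in K_i$ for all $t$ by convexity. It follows that $s_i(t)\in K_i^\ominus$ and that $u(t)$, $z_i(t)$ and $z_i(t)+s_i(t)$ lie in $K$.

## 4 Linear Convergence of the Asynchronous Method

The assumptions of §2 and §3 are in force throughout this section. Write

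$$E(t)=F(u(t))-F(\bar u),\qquad \theta=\frac{\gamma C_2B}{\sigma}\in(0,1),\qquad\kappa=\frac{C_1C_2}{\sigma}.$$

We measure progress by the first-order decrease

$$d_i(t)=-\langle F'(z_i(t)),s_i(t)\rangle,\qquad d(t)=\sum_id_i(t), \tag{11}$$

with the convention that $s_i(t)=0$ and $d_i(t)=0$ for $t<0$.

For $t\in T^i$ and $v_i\in K_i$, the optimality of $w_i(t)$ gives $\langle F'(z_i(t)+s_i(t)),w_i(t)-v_i\rangle\le0$. Substituting $w_i(t)=u_i(t)+s_i(t)$ and then using (2), we get

$$\begin{aligned}\langle F'(z_i(t)+s_i(t)),u_i(t)-v_i\rangle&\le-\langle F'(z_i(t)+s_i(t)),s_i(t)\rangle\\&\le d_i(t)-\sigma\|s_i(t)\|^2.\end{aligned} \tag{12}$$

The choice $v_i=u_i(t)$ shows that

$$\sigma\|s_i(t)\|^2\le d_i(t), \tag{13}$$

which is trivially true for $t\notin T^i$ as well. Also, by (8) and the Cauchy–Schwarz inequality,

$$\|u_j(q)-u_j(p)\|^2\le\gamma^2B\sum_{\tau=p}^{q-1}\|s_j(\tau)\|^2,\qquad 0\le p\le q\le p+B. \tag{14}$$

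The first lemma shows that the gap is nonincreasing once a term recording recent progress is added to it.

**Lemma 1** (Descent). *Let*

$$\Phi(t)=E(t)+\frac{\gamma\theta}{2}\sum_{k=1}^{B-1}\Big(1-\frac kB\Big)d(t-k). \tag{15}$$

*Then $\Phi(t+1)\le\Phi(t)-\gamma(1-\theta)d(t)$ for all $t\ge0$.*

**Proof.** Put $\bar d=\frac1B\sum_{k=0}^{B-1}d(t-k)$. By (9) and (14), we may apply (6) to $x=u(t+1)$ and $y^i=z_i(t)$ with

$$\delta_j^2=\gamma^2B\sum_{k=0}^{B-1}\|s_j(t-k)\|^2.$$

By (13), $\sum_j\delta_j^2\le\gamma^2B^2\bar d/\sigma$ and $\sum_i\|s_i(t)\|^2\le d(t)/\sigma$. Convexity of $F$, (11) and (6) therefore give

$$\begin{aligned}E(t+1)-E(t)&\le\gamma\sum_i\langle F'(u(t+1)),s_i(t)\rangle\\&=-\gamma d(t)+\gamma\sum_i\langle F'(u(t+1))-F'(z_i(t)),s_i(t)\rangle\\&\le-\gamma d(t)+\gamma\theta\sqrt{\bar d\,d(t)}\\&\le-\gamma d(t)+\frac{\gamma\theta}2\big(d(t)+\bar d\big).\end{aligned}$$

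From $t$ to $t+1$, the second term of (15) changes by exactly $\frac{\gamma\theta}2(d(t)-\bar d)$. Adding the two changes proves the claim. ∎

The second lemma bounds the gap at time $t$ by the progress made around that time.

**Lemma 2** (Optimality Gap). *Let $W(t)=\sum_{\tau=t-B}^{t+B-1}d(\tau)$. Then $E(t)\le(1+\kappa^2/2)\,W(t)$ for all $t\ge0$.*

**Proof.** Let $t^i$ be the first element of $T^i$ with $t^i\ge t$. Then $t^i\le t+B-1$ and $u_i(t^i)=u_i(t)$. The point $y^i=z_i(t^i)+s_i(t^i)$ has the components

$$y^i_i=u_i(t)+s_i(t^i)\in K_i,\qquad y^i_j=u_j(\tau^i_j(t^i))\in K_j\quad(j\ne i).$$

They satisfy

$$\|u_j(t)-y^i_j\|^2\le\delta_j^2:=\sum_{\tau=t-B}^{t+B-1}\|s_j(\tau)\|^2.$$

For $j=i$ the left side is one of the summands. For $j\ne i$ this follows from (14), because $|\tau^i_j(t^i)-t|\le B-1$ and $\gamma^2B\le1$. By (13), $\sum_j\delta_j^2\le W(t)/\sigma$.

Choose $\bar u_i$ according to (4) with $v_i=u_i(t)$, and put $r=\|u(t)-\bar u\|$. Then

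$$\begin{aligned}E(t)+\frac\sigma2r^2&\le\langle F'(u(t)),u(t)-\bar u\rangle\\&=\sum_i\langle F'(y^i),u_i(t)-\bar u_i\rangle+\sum_i\langle F'(u(t))-F'(y^i),u_i(t)-\bar u_i\rangle\\&\le\sum_id_i(t^i)+C_1C_2\,r\sqrt{W(t)/\sigma}\\&\le W(t)+\frac{\kappa^2}2W(t)+\frac\sigma2r^2.\end{aligned}$$

The first inequality is (3). The second uses (12) at time $t^i$ with $v_i=\bar u_i$ for the first sum, and (6) and (4) for the second sum. The last uses $d_i(\tau)\ge0$ and the arithmetic-geometric mean inequality. Cancelling $\sigma r^2/2$ completes the proof. ∎

We now combine the lemmas. The second term of (15) lies between $0$ and $W(t)/2$, so Lemma 2 gives $\Phi(t)\le\frac12(3+\kappa^2)W(t)$. For $t\ge B$, sum Lemma 1 over the times $t-B,\dots,t+B-1$. Since $\Phi(t)\ge\Phi(t+B)$, we obtain

$$\Phi(t-B)-\Phi(t+B)\ge\gamma(1-\theta)W(t)\ge\frac{2\gamma(1-\theta)}{3+\kappa^2}\,\Phi(t+B).$$

That is, $\Phi(t+B)\le\varrho^2\,\Phi(t-B)$, where

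$$\varrho=\Big(1+\frac{2\gamma(1-\theta)}{3+\kappa^2}\Big)^{-1/2}\in(0,1). \tag{16}$$

As $\Phi$ is nonincreasing and $\Phi(0)=E(0)$, it follows that

$$E(t)\le\Phi(t)\le\varrho^{2\lfloor t/(2B)\rfloor}E(0),\qquad t\ge0. \tag{17}$$

It remains to consider the iterates. By (3) and the optimality of $\bar u$, we have $\frac\sigma2\|u(t)-\bar u\|^2\le E(t)$. By Lemma 1, (13) and $\Phi\ge0$, we have $\gamma(1-\theta)\sigma\|s_i(t)\|^2\le\Phi(t)$. Thus $u(t)\to\bar u$, and the increments of each $u_i(t)$ are bounded by a convergent geometric series. We have proved the following.

**Theorem 1.** *Let $F$ and $K_1,\dots,K_m$ be as in §2, satisfying (2), (4) and (5). Let $u_i(t)$ be generated by (8) under the asynchronism condition (9), with $0<\gamma<\sigma/(C_2B)$. Then*

$$F(u(nB))-F(\bar u)\le\varrho^{\,n-1}\big(F(u(0))-F(\bar u)\big),\qquad n=1,2,\dots,$$

*where $\varrho\in(0,1)$ is given by (16) and depends only on $\sigma,C_1,C_2,B,\gamma$. Furthermore, $u(t)\to\bar u$ in norm, and every component $u_i(t)$ converges in norm.*

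**Remark 2:** Lemma 2 would fail, with any constant, if $d$ were replaced by the squared step length. Take $m=B=1$, $K=[0,\infty)\subset\mathbb R$, $F(v)=v+v^2/2$ and $u(0)>0$. Then $s_1(t)=-u(t)$ and $u(t)=(1-\gamma)^tu(0)$. The gap is of order $u(t)$, while the nearby squared steps are of order $u(t)^2$. By contrast, $d(t)=u(t)+u(t)^2$ has the same order as the gap.

## 5 Comparison with the Original Convergence Rate

**Hypotheses.** Theorem 1 of [9] assumes our (2), (4), (5) and (9), together with a coloring in which blocks of one color are orthogonal. Its stepsize must satisfy

$$\gamma<\min\Big\{\frac{\sigma}{2C_2B},\frac1{c_t}\Big\}\qquad\text{for all }t,$$

where $c_t$ counts the colors active at time $t$. It must also satisfy the smallness condition [9, (38)]. The first of these bounds alone implies (10), with $\theta<1/2$. So Theorem 1 applies whenever the original theorem does.

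**The prefactor.** The bound in [9] has the form $a\varrho^n$, and Theorem 1 gives it with $a=E(0)/\varrho$ (or any $a>0$ if $E(0)=0$). The constant $a$ constructed in [9] also depends on the starting point, although the statement there does not list this dependence. It cannot be avoided, as letting $u(0)\to\infty$ in Remark 2 shows.

**The factor.** Let $\varrho_0$ be the factor defined in [9, (38)]. Dropping a nonnegative term from the first entry of that maximum gives

$$\varrho_0\ge1-\frac{\gamma}{1+A_3/A_1},$$

where the constants of [9, (18), (25)] satisfy

$$0<A_1\le\frac\sigma4,\qquad A_3=\frac{(3+B^2)C_2}{2}+\frac{(6+8B)C_1^2C_2^2}{\sigma}.$$

Since $C_2\ge\sigma$ and $B\ge1$, we have $1+A_3/A_1\ge9+56\kappa^2$. Using $\theta<1/2$ and $\gamma\le1$ in (16), we conclude that

$$\varrho^2\le1-\frac{\gamma}{4+\kappa^2}<1-\frac{2\gamma}{9+56\kappa^2}\le\varrho_0^2.$$

Hence $\varrho<\varrho_0$ for every stepsize admitted by the original theorem.
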